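\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\A}{\mathbf A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{Randomized double and triple Kaczmarz have optimal dimension-free rates among oblivious methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized double and triple Kaczmarz algorithms of Du and Sun solve the extended normal equations $\A^\top\A\mb x=\A^\top\mb b-\mb c$ with two Kaczmarz steps per iteration in the consistent case and three in general. We prove that both numbers are optimal among \emph{oblivious} methods, whose indices and coefficients depend on $\A$ only through its size and its row and column norms. Let $K\ge4$ bound $\|\A\|_\F^2/\sigma_{\min}^2(\A)$, and let $\rho=1-1/K$. For normalized data of unrestricted size, the best worst-case mean square distance to the minimum norm least squares solution after $N$ steps is $\rho^{N/2}$ in the consistent case and $\rho^{N/3}$ in general, up to a factor polynomial in $N/K$. For oblivious methods that sample independently, we also treat the computation of $((\A^\top\A)^\dag)^\alpha\mb c$ with $\alpha>0$. The optimal rate per step is $\rho^{1/(2\alpha+1)}$ if $\alpha$ is an integer. Otherwise no exponential rate holds uniformly in the size.
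\end{abstract}

\section{Introduction}

We study how many row and column operations are needed to solve the extended normal equations
\begin{equation}\label{ene}
\A^\top\A\mb x=\A^\top\mb b-\mb c,
\end{equation}
where $\A\in\R^{m\times n}$ may have any rank. The target is the minimum norm least squares solution
$$\mb x_\star=\A^\dag\mb b-(\A^\top\A)^\dag\mb c.$$
Conjugate gradient methods for the full column rank case are given in \cite{calandra}. Building on \cite{zouzias,ma}, Du and Sun \cite{dusun} assembled two solvers from the randomized Kaczmarz (RK) algorithm \cite{strohmer}. Randomized double Kaczmarz (RDK) makes one column step and one row step per iteration, and requires $\mb c\in\ran(\A^\top)$. Randomized triple Kaczmarz (RTK) removes this requirement at the price of a second row step.

Fix $K\ge4$, put $\rho=1-1/K$, and let $\mathcal P$ be the class of all problems, of any size, with
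$$\sigma_{\min}(\A)\ge1,\qquad \|\A\|_\F^2\le K,\qquad \|\mb b\|_2\le1,\qquad\|\mb c\|_2\le1.$$
On this class, the theorems of \cite{dusun} give mean square errors $O(N\rho^{N/2})$ for RDK and $O(N^2\rho^{N/3})$ for RTK after $N$ steps. The bounds of \cite{dusun} are attained when all nonzero singular values coincide. This does not show that the third step is needed: on those very matrices, a method that knows the singular value can do without it (Section~\ref{sec:ex}). One might hope that momentum, averaging or a better use of auxiliary vectors would always merge the two row steps into one.

We prove that this is impossible for oblivious methods, which are defined in Section~\ref{sec:rk}. They may store any number of vectors, combine them with arbitrary time-dependent coefficients, and visit rows and columns in any order, with repetitions. These choices must be made without seeing the entries of $\A$. Let $\err(N)$ be the best worst-case value of $\E\|\mb x-\mb x_\star\|_2^2$ on $\mathcal P$ for such methods with at most $N$ steps. Our main result, Theorem~\ref{thm:three}, is
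$$(2+N/K)^{-C}\rho^{N/3}\le\err(N)\le9\rho^{\lfloor N/3\rfloor}$$
with an absolute constant $C$. Theorem~\ref{thm:two} gives the exponent $N/2$ for consistent problems. Theorem~\ref{thm:power} extends the count to powers of $(\A^\top\A)^\dag$ under independent sampling.

The exponent $N/2$ comes from the chance of missing all rows, or all columns, of one block of $\A$. The exponent $N/3$ needs a different argument, since we must show that the row steps perform two tasks whose costs add. We obtain it from a Hankel determinant.

The closest lower bounds known to us concern other problems or other cost measures. Arjevani and Shamir \cite{arjevani} bound the complexity of oblivious methods for finite sums, up to constant and logarithmic factors. We take from them the notion of obliviousness and the device of treating the output as a polynomial in a parameter of the problem. Epperly, Goldshlager and Webber \cite{epperly} bound the number of entries of $\mb b$ that a least squares solver must read. Derezi\'nski, Epperly and Meyer \cite{derezinski} count full matrix-vector products, and allow adaptive algorithms. None of these results separates two Kaczmarz steps from three. Our Lemma~\ref{lem:det} is a finite-horizon form of a known obstruction in estimation and control over lossy channels \cite{sinopoli,elia}. The use of Hankel matrices to count the states of a linear system is classical. The main new step is Theorem~\ref{thm:chain}, which makes that obstruction apply to an iteration with a single input and a single output.

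Section~\ref{sec:rk} recalls the RK algorithm and defines oblivious methods. Section~\ref{sec:main} contains the main results and their proofs. Section~\ref{sec:ex} gives examples that delimit them, and Section~\ref{sec:end} lists what remains open.

{\it Notation and preliminary}. We write $\A_{i,:}$, $\A_{:,j}$, $\A^\dag$ and $\sigma_{\min}(\A)$ for the $i$th row, the $j$th column, the pseudoinverse and the smallest nonzero singular value of $\A$. The identity matrix is $\mb I$, the all-ones vector is $\mb 1$, and the indicator vector of a set $\cJ$ is $\mb 1_\cJ$. Throughout,
$$\mb P=\A^\dag\A,\qquad\mb B=(\A^\top\A)^\dag,\qquad L=2+N/K.$$
The letter $C$ denotes a positive absolute constant and $C_\alpha$ a positive constant depending only on $\alpha$. Both may change from line to line. For a polynomial $f$ we put $[f]_j=f^{(j)}(1)/j!$ and
$$\Delta_{d,\nu}(f)=\Bigl|\det\bigl([f]_{i+j+\nu}\bigr)_{i,j=0}^{d-1}\Bigr|,\qquad d\ge1,\quad\nu\in\{0,1\}.$$
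For an interval $\Lambda$ of length $|\Lambda|$, let $\|f\|_\Lambda=\max_\Lambda|f|$. Markov's inequality \cite{borwein} states that $\|Q'\|_\Lambda\le2D^2\|Q\|_\Lambda/|\Lambda|$ for every real or complex polynomial $Q$ of degree at most $D$.

\section{Randomized Kaczmarz and oblivious methods}\label{sec:rk}

An RK step for $\A\mb x=\mb y$ draws $i$ with probability $\|\A_{i,:}\|_2^2/\|\A\|_\F^2$ and adds $(\mb y_i-\A_{i,:}\mb x)(\A_{i,:})^\top/\|\A_{i,:}\|_2^2$ to $\mb x$. Our upper bounds all follow from the next estimate, due to Zouzias and Freris \cite{zouzias}. We include the short proof.

\begin{theorem}\label{thm:rk}
Let $\sigma_{\min}(\A)\ge1$, $\|\A\|_\F^2\le K$ and $\bar{\mb x}\in\ran(\A^\top)$. The RK iterates for $\A\mb x=\A\bar{\mb x}+\mb e$ with $\mb x^0=\mb0$ satisfy
$$\E\|\mb x^k-\bar{\mb x}\|_2^2\le\rho^k\|\bar{\mb x}\|_2^2+\|\mb e\|_2^2.$$
\end{theorem}
\begin{proof}
The new error is the projection of the old error onto the orthogonal complement of the chosen row, plus $\mb e_i(\A_{i,:})^\top/\|\A_{i,:}\|_2^2$. These two vectors are orthogonal, and the errors stay in $\ran(\A^\top)$. Hence
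\begin{equation}\label{onestep}
\E\bigl[\|\mb x^k-\bar{\mb x}\|_2^2\mid\mb x^{k-1}\bigr]\le\Bigl(1-\frac1{\|\A\|_\F^2}\Bigr)\|\mb x^{k-1}-\bar{\mb x}\|_2^2+\frac{\|\mb e\|_2^2}{\|\A\|_\F^2}.
\end{equation}
Summing the geometric series gives the claim.
\end{proof}

Algorithm 1 describes the methods that we allow. Each step uses one inner product with a row or column, and produces one multiple of that row or column. Linear combinations are free.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} A general row and column method\\
\midrule
Start with the lists $\mathcal U=(\mb c)$ in $\R^n$ and $\mathcal W=(\mb b)$ in $\R^m$\\
{\bf for} $t=1,2,\ldots$ (at most $N$ times) {\bf do}\\
\quad Form a linear combination $\mb u$ of $\mathcal U$ and a linear combination $\mb w$ of $\mathcal W$\\
\quad Make one of the following steps:\\
\qquad row $i$: $\tau_t=\mb w_i-\A_{i,:}\mb u$; append $\tau_t(\A_{i,:})^\top$ to $\mathcal U$ and $\tau_t\mb I_{:,i}$ to $\mathcal W$\\
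\qquad column $j$: $\tau_t=\mb u_j-(\A_{:,j})^\top\mb w$; append $\tau_t\A_{:,j}$ to $\mathcal W$ and $\tau_t\mb I_{:,j}$ to $\mathcal U$\\
Output a linear combination $\mb x$ of $\mathcal U$\\
\bottomrule
\end{tabular}
\end{center}

A \emph{program} is a choice of all step types, indices and coefficients in Algorithm 1. An \emph{oblivious method} draws a program at random. Its distribution may depend on $N$, $K$, $m$, $n$, $\mb b$, $\mb c$ and the row and column norms of $\A$, and on nothing else. We define
$$\err(N)=\inf_{\text{oblivious methods}}\ \sup_{(\A,\mb b,\mb c)\in\mathcal P}\E\|\mb x-\mb x_\star\|_2^2,$$
and we write $\err_{\rm con}(N)$ when the supremum is restricted to $\mb c\in\ran(\A^\top)$.

\begin{remark}
With the starting vectors $\mb c$, $\mb b$ and $\mb0$ used in the experiments of \cite{dusun}, RDK and RTK are oblivious. So are their variants with prescribed relaxation, momentum or averaging, with cyclic or reshuffled indices, or with Gauss--Seidel updates. Greedy index rules and step sizes computed from residuals are not oblivious.
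\end{remark}

\section{Lower bounds and main results}\label{sec:main}

\subsection{Random chains}

We first study a scalar recursion to which Algorithm 1 will be reduced. In this subsection, $h_1,\dots,h_M$ are independent Bernoulli variables with mean $p\in(0,1)$. We put $S=\{t:h_t=1\}$ and $\mb H=\diag(h_1,\dots,h_M)$. The interval $\Lambda$ contains $1$ and satisfies $0<|\Lambda|\le1$.

\begin{lemma}\label{lem:det}
Let $\mb Y=\sum_{t=1}^Mh_t\mb a_t\mb v_t^\top$, where $\mb a_t\in\R^d$ is deterministic and $\mb v_t\in\R^d$ depends only on $h_1,\dots,h_{t-1}$. Every deterministic $\mb W\in\R^{d\times d}$ satisfies
$$\E\|\mb W-\mb Y\|_\F^2\ge d\,|\det\mb W|^{2/d}(1-p)^{M/d}.$$
\end{lemma}
\begin{proof}
Put $\mb Q_M=\mb I$ and
$$\mb Q_{t-1}=\mb Q_t-p\,\frac{\mb Q_t\mb a_t\mb a_t^\top\mb Q_t}{\mb a_t^\top\mb Q_t\mb a_t},$$
with $\mb Q_{t-1}=\mb Q_t$ if $\mb a_t=\mb0$. These matrices are positive definite, and $\det\mb Q_{t-1}\ge(1-p)\det\mb Q_t$. For any fixed vector $\mb e$ and scalar $y$, minimizing over $y$ shows that
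$$\E\bigl[(\mb e-h_ty\mb a_t)^\top\mb Q_t(\mb e-h_ty\mb a_t)\bigr]\ge\mb e^\top\mb Q_{t-1}\mb e.$$
Apply this to each column of $\mb W-\mb Y$, conditionally on the past, for $t=M,\dots,1$. We obtain $\E\|\mb W-\mb Y\|_\F^2\ge\operatorname{tr}(\mb W^\top\mb Q_0\mb W)$. The arithmetic-geometric mean inequality and $\det\mb Q_0\ge(1-p)^M$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $Q$ be a polynomial of degree at most $D$, where $D\ge1$.

{\rm(a)} We have $|Q|\ge\|Q\|_\Lambda/2$ on a subinterval of $\Lambda$ of length $|\Lambda|/(4D^2)$.

{\rm(b)} If $Q=Q_1Q_2Q_3$ is a product of polynomials, then
$$\bigl|[Q_1]_i\,Q_2(1)\,[Q_3]_j\bigr|\le(16D^3/|\Lambda|)^{i+j}\|Q\|_\Lambda.$$
\end{lemma}
\begin{proof}
Part (a) is Markov's inequality applied next to a maximum point of $|Q|$. For any $z\in\mathbb C$, the subinterval in (a) contains a point at distance at least $|\Lambda|/(8D^2)$ from $z$. Hence $\|Q\|_\Lambda\le(16D^2/|\Lambda|)\|(\lambda-z)Q\|_\Lambda$. In other words, removing a linear factor from a polynomial of degree at most $D$ multiplies its norm by at most $16D^2/|\Lambda|$.

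In (b) we may assume $Q\ne0$. By the product rule, $[Q_1]_iQ_2(1)[Q_3]_j$ is a sum of at most $D^{i+j}$ terms. Each is the value at $1$ of a polynomial obtained from $Q$ by removing $i+j$ linear factors.
\end{proof}

Let $\bm\beta,\bm\gamma\in\R^M$ and $\mb Z=\mb Z_0+\lambda\mb Z_1$, where $\mb Z_0$ and $\mb Z_1$ are strictly lower triangular. Let $\mb g$ solve $\mb g=\mb H(\bm\beta+\mb Z\mb g)$. We call
$$X_S(\lambda)=x_0+\lambda^\nu\bm\gamma^\top\mb g=x_0+\lambda^\nu\bm\gamma^\top\mb H(\mb I-\mb Z\mb H)^{-1}\bm\beta$$
a \emph{chain} of length $M$ and type $\nu\in\{0,1\}$. Here $x_0$ is any constant if $\nu=1$, and $x_0=0$ if $\nu=0$. Each $X_S$ is a polynomial in $\lambda$ of degree at most $|S|$.

\begin{theorem}\label{thm:chain}
Let $X$ be a chain of length $M$ and type $\nu$, and let $f$ be a polynomial of degree at most $q$. Put $\omega=|S|+pM+q+2$. For every $d\ge1$,
$$\Delta_{d,\nu}(f)^{2/d}(1-p)^{M/d}\le5d\,(16/|\Lambda|)^{4d}\,\E\bigl[\omega^{12d}\|X_S-f\|_\Lambda^2\bigr].$$
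\end{theorem}
\begin{proof}
We construct a matrix $\mb Y$ as in Lemma~\ref{lem:det} that is close to the Hankel matrix of $f$. Define
$$\bm\phi=(\mb I-\mb Z\mb H)^{-1}\bm\beta,\qquad\bm\psi^\top=\lambda^\nu\bm\gamma^\top(\mb I-\mb H\mb Z)^{-1},\qquad\mb G=(\mb I-\mb Z\mb H)^{-1}\mb Z.$$
Expand the inverses as finite geometric series. By triangularity, no monomial contains the same $h_t$ twice, and the following facts hold for $s<t$.
\begin{itemize}
\item[(i)] The entries $\phi_s$, $G_{ts}$ and $\psi_t$ depend only on the $h_r$ with $r<s$, $s<r<t$ and $r>t$, respectively.
\item[(ii)] The coefficient of $h_t$ in $X_S$ is $\psi_t\phi_t$, and that of $h_sh_t$ is $\psi_tG_{ts}\phi_s$.
\item[(iii)] The means of $\bm\phi$, $\bm\psi$ and $X_S$ are obtained by replacing $\mb H$ with $p\mb I$.
\end{itemize}

{\it Construction of $\mb Y$.} Put $\mb T=(\mb I-p\mb Z(1))^{-1}$ and $\mb D=p\mb T\mb Z_1$. The $j$th Taylor coefficient of $(\mb I-p\mb Z(\lambda))^{-1}$ at $1$ is $\mb D^j\mb T$. By (iii), the vectors $\mb u^j=[\E\bm\phi]_j$ and $\mb w^i=[\E\bm\psi]_{i+\nu}$ are given by
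$$\mb u^j=\mb D^j\mb T\bm\beta,\qquad(\mb w^i)^\top=\bm\gamma^\top(\mb D^i+\nu\mb D^{i+1})\mb T.$$
Consequently
\begin{equation}\label{hankel}
p\,(\mb w^i)^\top\mb T^{-1}\mb u^j=[\E X_S]_{i+j+\nu}.
\end{equation}
For the rest of this construction, evaluate $\mb Z$ and $\mb G$ at $\lambda=1$. Put $\mb R=\mb H(\mb I-\mb Z\mb H)^{-1}=(\mb I-\mb H\mb Z)^{-1}\mb H$ and
$$Y_{ij}=(\mb w^i)^\top\mb T^{-1}\mb R\,\mb T^{-1}\mb u^j,\qquad0\le i,j<d.$$
The $t$th row of $(\mb I-\mb Z\mb H)^{-1}$ depends only on $h_1,\dots,h_{t-1}$. Hence $\mb Y$ has the form required in Lemma~\ref{lem:det}.

Let $z_t=h_t-p$ and $\widetilde{\mb H}=\mb H-p\mb I$. We have $\mb T^{-1}=(\mb I-\mb H\mb Z)+\widetilde{\mb H}\mb Z=(\mb I-\mb Z\mb H)+\mb Z\widetilde{\mb H}$ and $\mb G=\mb Z+\mb Z\mb R\mb Z$. Therefore
$$\mb T^{-1}\mb R\mb T^{-1}=\mb H-p\mb H\mb Z+\widetilde{\mb H}\mb Z\mb H+\widetilde{\mb H}\mb Z\mb R\mb Z\widetilde{\mb H}=p\mb T^{-1}+\widetilde{\mb H}+\widetilde{\mb H}\mb G\widetilde{\mb H}.$$
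Together with \eqref{hankel}, this gives
$$Y_{ij}=[\E X_S]_{i+j+\nu}+\sum_tz_t\,w^i_tu^j_t+\sum_{s<t}z_sz_t\,w^i_tG_{ts}(1)u^j_s.$$

{\it Distance to the Hankel matrix.} The terms of the two sums have mean zero. They are also pairwise orthogonal: by (i), the product of two distinct terms has a factor $z_r$, with $r$ the largest or the smallest index involved, that is independent of all other factors. Put $v=p(1-p)$. The independence in (i) and Jensen's inequality give
\begin{align}
\E\bigl(Y_{ij}-[f]_{i+j+\nu}\bigr)^2\le{}&\E\bigl([X_S-f]_{i+j+\nu}\bigr)^2+v\sum_t\E\bigl([\psi_t]_{i+\nu}[\phi_t]_j\bigr)^2\notag\\
&+v^2\sum_{s<t}\E\bigl([\psi_t]_{i+\nu}G_{ts}(1)[\phi_s]_j\bigr)^2.\label{three}
\end{align}
Let $\Phi(S)=(16\omega^3/|\Lambda|)^{4d-2}\|X_S-f\|_\Lambda^2$, and note that $i+j+\nu\le2d-1$. By Lemma~\ref{lem:poly}(b), the first term on the right of \eqref{three} is at most $\E\Phi$.

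By (ii), $\psi_tG_{ts}\phi_s$ is the alternating sum of $X_{S^*}-f$ over the four sets $S^*$ that agree with $S$ outside $\{s,t\}$. Its degree is at most $|S\setminus\{s,t\}|+2$, which does not exceed the value of $\omega$ at any of these sets. Lemma~\ref{lem:poly}(b) yields
$$\bigl([\psi_t]_{i+\nu}G_{ts}(1)[\phi_s]_j\bigr)^2\le4\sum_{S^*}\Phi(S^*).$$
For either value of $h_t$, its probability times $|z_t|$ equals $v$. Hence $v^2\,\E\sum_{S^*}\Phi(S^*)=\E[|z_sz_t|\Phi]$. The same argument with two sets bounds the $t$th term of the middle sum in \eqref{three}, including the factor $v$, by $2\E[|z_t|\Phi]$. Since $\sum_t|z_t|\le|S|+pM\le\omega$, the right side of \eqref{three} is at most
$$\E[(1+2\omega+2\omega^2)\Phi]\le5\E[\omega^2\Phi].$$
Sum over the $d^2$ entries and apply Lemma~\ref{lem:det} with $W_{ij}=[f]_{i+j+\nu}$.
\end{proof}

\subsection{A family of hard problems}\label{sec:hard}

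Fix $N$, a real number $\alpha>0$ and an integer $q\ge1$. We bound the error of a program in computing $\mb B^\alpha\mb c$. For $\mb b=\mb0$ we have $\mb x_\star=-\mb B\mb c$, so \eqref{ene} is the case $\alpha=1$ after a change of sign in the output. Put
$$\delta=1/L,\qquad\Lambda=[1/(1+\delta),1],\qquad m=n=\lceil16KL(N+L+q)^2\rceil.$$
Choose $n_0$ uniformly among the integers in $[n/K,(1+\delta)n/K]$, and let $r=\lfloor n/n_0\rfloor$. Partition the rows uniformly at random into sets $\cI_1,\dots,\cI_r$, the first $r-1$ of which have size $n_0$. Independently, partition the columns into sets $\cJ_1,\dots,\cJ_r$ of the same sizes. Let $\bm\xi$ be a vector of independent signs with mean $1/2$. The random problem is
\begin{equation}\label{hard}
\A=\A_0\diag(\bm\xi),\qquad\A_0=\sqrt{K/n}\,\sum_{a=1}^r\frac{\mb1_{\cI_a}\mb1_{\cJ_a}^\top}{\sqrt{|\cI_a|}},\qquad\mb b=\mb0,\qquad\mb c=\frac{\mb1}{\sqrt n}.
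\end{equation}
The nonzero singular values are $(K|\cI_a|/n)^{1/2}$. Thus the problem belongs to $\mathcal P$, and $\sigma_{\max}(\A)/\sigma_{\min}(\A)<\sqrt2$. All rows and columns have squared norm $K/n$. An oblivious method therefore draws its program independently of the problem, and it suffices to bound the average error of each fixed program.

Fix a program. Let $\cR$ and $\cC$ be the sets of row and column indices that it uses, and put
$$\cI=\cI_1,\quad\cJ=\cJ_1,\quad S=\cI\cap\cR,\quad S'=\cJ\cap\cC,\quad\sigma^2=Kn_0/n,\quad\lambda=\sigma^{-2}\in\Lambda.$$
We record three properties of \eqref{hard}.

{\it Reduction to one block.} By induction on the steps, the output for $(\A,\mb0,\mb c)$ is $\diag(\bm\xi)$ times the output for $(\A_0,\mb0,\bm\xi/\sqrt n)$. The same holds for the target. The error for $(\A_0,\mb0,\mb c')$ is $\mb E\mb c'$, where $\mb E$ is block diagonal with respect to $\cJ_1,\dots,\cJ_r$. Let $\mb E_1$ be its first block. Averaging over $\bm\xi$ gives the squared error $(\|\mb E\mb1\|_2^2+3\|\mb E\|_\F^2)/(4n)$. Given $n_0$, the first $r-1$ blocks are identically distributed. They cover at least $n-2n_0\ge n/4$ coordinates. Hence the mean square error $\mathcal E$ of the program satisfies
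\begin{equation}\label{block}
\mathcal E\ge\frac{\E V}{16},\qquad V=\frac{\|\mb E_1\mb1\|_2^2+\|\mb E_1\|_\F^2}{n_0}.
\end{equation}

{\it A scalar recursion.} Run the program on $(\A_0,\mb0,\mb c')$, where $\mb c'$ is supported on $\cJ$, has mean $1$ on $\cJ$, and equals a constant $\zeta\in\{0,1\}$ on $S'$. Put $h_t=1$ if step $t$ uses a row in $\cI$ or a column in $\cJ$, and $h_t=0$ otherwise. If $h_t=0$, then $\tau_t=0$. Define $g_t=\sigma\tau_t/n_0$ for a row step and $g_t=\sigma^2\tau_t/n_0$ for a column step.

The entries of the first block of $\A_0$ equal $\sigma/n_0$. So a row step stores $g_t\mb1_\cJ$ and $(n/K)\sigma g_t\mb I_{:,i}$, and a column step stores $\sigma^{-1}g_t\mb1_\cI$ and $(n/K)g_t\mb I_{:,j}$. Write $\bar u$ and $\bar w$ for the means of $\mb u$ on $\cJ$ and of $\mb w$ on $\cI$. Then $g_t=h_t(K/n)(\mb w_i/\sigma-\bar u)$ in a row step, and $g_t=h_t(K/n)(\mb u_j-\sigma\bar w)$ in a column step. Substituting the stored vectors and using $n/(Kn_0)=\lambda$, we find
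\begin{equation}\label{rec}
g_t=\begin{cases}
h_t\bigl(\beta_t+\sum_{\text{row steps }s<t}a_{ts}g_s+\lambda\sum_{\text{column steps }s<t}a_{ts}g_s\bigr)&\text{in a row step},\\[1mm]
h_t\bigl(\zeta\beta_t+\sum_{s<t}a_{ts}g_s\bigr)&\text{in a column step}.
\end{cases}
\end{equation}
At a coordinate $j\in\cJ\setminus S'$, the target is $\lambda^\alpha$ and the output is
\begin{equation}\label{out}
\gamma_0\mb c'_j+X,\qquad X=X_{S,S'}(\lambda)=\sum_{\text{row steps }t}\gamma_tg_t.
\end{equation}
The numbers $\beta_t$, $a_{ts}$ and $\gamma_t$ depend only on the program and on $K/n$.

{\it Comparison with independent sampling.} Put
$$p=\frac{1-\delta}{(1+\delta)K},$$
so that $1-p\ge\rho$. Let $\pi$ be the law under which each element of $\cR$ belongs to $S$, and each element of $\cC$ belongs to $S'$, independently with probability $p$.

Reveal the indices in $\cR$ one at a time. Whatever has been seen before, the next one lies in $\cI$ with probability at least $(n_0-N)/n$, and outside $\cI$ with probability at least $(n-n_0-N)/n$. Since $N\le\delta n/K$ and $p\ge(1-2\delta)/K$, these numbers are at least $(1+\delta)p$ and $(1-p)(1-6\delta/K)$, respectively. The same holds for columns. As $(1-6\delta/K)^N\ge e^{-12\delta N/K}\ge e^{-12}$, we obtain
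\begin{equation}\label{measure}
\Pr(S,S'\mid n_0)\ge e^{-12}(1+\delta)^{|S|+|S'|}\pi(S,S').
\end{equation}

The values of $\lambda$ are also dense enough in $\Lambda$. Let $Q$ have degree at most $D$, where $1\le D\le N+L+q$. The subinterval in Lemma~\ref{lem:poly}(a) has length at least $\delta/(8D^2)$. It corresponds to an interval of values of $n_0$ of length at least $\delta n/(8KD^2)\ge2$. That interval contains at least $\delta n/(16KD^2)$ of the at most $2\delta n/K$ admissible integers. Therefore
\begin{equation}\label{grid}
\E_{n_0}Q(\lambda)^2\ge\frac{\|Q\|_\Lambda^2}{128D^2}.
\end{equation}

\begin{theorem}\label{thm:program}
Consider a program with at most $N$ steps. Suppose that it uses $M_1$ rows exactly once and $M_2$ rows more than once, and define $M_1'$ and $M_2'$ likewise for columns. Let $f$ be a polynomial of degree at most $q$, and put $\eta=\|f-\lambda^\alpha\|_\Lambda$. For every $d\ge1$, the mean square error $\mathcal E$ in computing $\mb B^\alpha\mb c$ on \eqref{hard} satisfies
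$$\mathcal E+\eta^2\ge\bigl(d(L+q)\bigr)^{-Cd}\max\Bigl\{\Delta_{d,0}(f)^{2/d}\rho^{M_1/d+M_2},\ \Delta_{d,1}(f)^{2/d}\rho^{M_1'/d+M_2'}\Bigr\}.$$
\end{theorem}
\begin{proof}
Let $\theta=1-|S'|/n_0$. Since $n_0\ge2N+2$, we have $\theta\ge1/2$. Use \eqref{rec} and \eqref{out} with $\mb c'=\mb1_{\cJ\setminus S'}/\theta$ and $\zeta=0$. The vector $\mb E_1\mb1_{\cJ\setminus S'}$ has at least $n_0/2$ entries equal to $\gamma_0+\theta(X-\lambda^\alpha)$. It is also $\mb E_1\mb1$ minus $|S'|$ columns of $\mb E_1$. The Cauchy--Schwarz inequality gives
$$\bigl(\gamma_0+\theta(X-\lambda^\alpha)\bigr)^2\le2(1+|S'|)V.$$
For an input with zero sum supported on $\cJ\setminus S'$, every $\tau_t$ vanishes and the target is zero. Hence $\mb E_1$ acts as $\gamma_0\mb I$ on a subspace of dimension at least $n_0/2$, and $\gamma_0^2\le2V$. It follows that
$$(X-\lambda^\alpha)^2\le32(1+|S'|)V.$$
Put $\Omega=|S|+|S'|+L+q$. By \eqref{block},
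\begin{equation}\label{scalar}
\E\bigl[(X-f(\lambda))^2/\Omega\bigr]\le1024(\mathcal E+\eta^2).
\end{equation}

Let $\mathcal G$ be the event that $S$ contains no row used more than once. Fix $S'$. By \eqref{rec} with $\zeta=0$, each column variable $g_t$ is a linear combination of earlier row variables, with coefficients independent of $\lambda$ and $S$. Eliminating the column variables shows that, on $\mathcal G$, the map $S\mapsto X_{S,S'}$ is a chain of length $M_1$ and type $0$. In particular $X-f$ has degree at most $\Omega$. We restrict \eqref{scalar} to $\mathcal G$ and apply \eqref{measure}, and then \eqref{grid} with $D=\Omega$:
$$C(\mathcal E+\eta^2)\ge\E_\pi\Bigl[1_{\mathcal G}\,(1+\delta)^{|S|+|S'|}\,\Omega^{-3}\|X-f\|_\Lambda^2\Bigr].$$
For $s=|S|+|S'|$ and $j=12d+3$, we have
$$(1+\delta)^s\ge e^{\delta s/2}\ge\Bigl(1+\frac{\delta s}{2j}\Bigr)^j\ge\Bigl(\frac{\Omega}{2j(L+q)}\Bigr)^j.$$
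Hence
$$\mathcal E+\eta^2\ge\bigl(d(L+q)\bigr)^{-Cd}\,\E_\pi\bigl[1_{\mathcal G}\,\Omega^{12d}\|X-f\|_\Lambda^2\bigr].$$
Now $\pi(\mathcal G)=(1-p)^{M_2}$. Conditionally on $\mathcal G$ and $S'$, Theorem~\ref{thm:chain} applies, with $\omega\le\Omega$ and $|\Lambda|\ge1/(2L)$. This proves the first bound.

For the second bound, fix $S$ instead. By \eqref{rec}, each row variable is a constant plus $\lambda$ times a linear combination of earlier column variables. The constant and the coefficients are independent of $\lambda$ and $S'$. On the event that $S'$ contains no column used more than once, eliminating the row variables shows that $S'\mapsto X_{S,S'}$ is a chain of length $M_1'$ and type $1$. The preceding argument then applies with rows and columns exchanged.
\end{proof}

\subsection{Two steps for the case $\mb c\in\ran(\A^\top)$}

\begin{theorem}\label{thm:two}
For all $K\ge4$ and $N\ge1$,
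$$C^{-1}L^{-2}\rho^{N/2}\le\err_{\rm con}(N)\le8\rho^{\lfloor N/2\rfloor}.$$
\end{theorem}
\begin{proof}
Let $k=\lfloor N/2\rfloor$. Run $k$ RK steps from zero on $\A^\top\mb z=\A^\top\mb b-\mb c$, and then $k$ on $\A\mb x=\mb z$. The two targets are $\A\mb x_\star$ and $\mb x_\star$, both of norm at most $2$. By Theorem~\ref{thm:rk}, the mean square errors are at most $4\rho^k$ and $8\rho^k$.

For the lower bound, use \eqref{hard} with $\alpha=q=1$ and with $\bm\xi$ replaced by $\mb1$. Then $\mb c\in\ran(\A^\top)$. Take $\mb c'=\mb1_\cJ$ and $\zeta=1$ in \eqref{out}. The argument for \eqref{block} gives
$$\mathcal E\ge\frac14\,\E\frac{\|\mb E_1\mb1\|_2^2}{n_0}\ge\frac18\,\E(\gamma_0+X-\lambda)^2.$$
If $S$ or $S'$ is empty, then \eqref{rec} shows that $X$ does not depend on $\lambda$. In that case $\|\gamma_0+X-\lambda\|_\Lambda\ge|\Lambda|/2$. This event has $\pi$-probability at least $\rho^{\min\{|\cR|,|\cC|\}}\ge\rho^{N/2}$. Apply \eqref{measure}, and \eqref{grid} with $D=1$.
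\end{proof}

\subsection{Three steps for arbitrary $\mb c$}

\begin{theorem}\label{thm:three}
For all $K\ge4$ and $N\ge1$,
$$L^{-C}\rho^{N/3}\le\err(N)\le9\rho^{\lfloor N/3\rfloor}.$$
Moreover, an oblivious method with at most $N_{\rm r}$ row steps and $N_{\rm c}$ column steps, where $N_{\rm r}+N_{\rm c}=N$, has worst-case mean square error at least
\begin{equation}\label{split}
L^{-C}\max\bigl\{\rho^{N_{\rm r}/2},\ \rho^{N_{\rm c}}\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $k=\lfloor N/3\rfloor$. Run $k$ RK steps from zero on each of the systems
\begin{equation}\label{stages}
\A\mb y=\A\mb c,\qquad\A^\top\mb z=\A^\top\mb b-\mb y,\qquad\A\mb x=\mb z,
\end{equation}
in this order. These are steps of Algorithm 1. The targets are $\mb P\mb c$, $\A\mb x_\star$ and $\mb x_\star$. By Theorem~\ref{thm:rk}, the mean square errors are at most $\rho^k$, $5\rho^k$ and $9\rho^k$.

For the lower bound, apply Theorem~\ref{thm:program} with $\alpha=q=1$ and $f(\lambda)=\lambda$. Then $\eta=0$ and
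$$\Delta_{2,0}(f)=\left|\det\begin{pmatrix}1&1\\1&0\end{pmatrix}\right|=1,\qquad\Delta_{1,1}(f)=1.$$
A program with at most $N_{\rm r}$ row steps and $N_{\rm c}$ column steps has $M_1+2M_2\le N_{\rm r}$ and $M_1'+M_2'\le N_{\rm c}$. Taking $d=2$ for the rows and $d=1$ for the columns, we see that its average error on \eqref{hard} is at least \eqref{split}. Since $\min\{N_{\rm r}/2,N_{\rm c}\}\le N/3$, every program with at most $N$ steps has average error at least $L^{-C}\rho^{N/3}$. Averaging over the program proves both statements.
\end{proof}

\begin{remark}
For $\varepsilon\le1/16$, Theorem~\ref{thm:three} shows that the least $N$ with $\err(N)\le\varepsilon$ is
$$\frac{3\ln(1/\varepsilon)}{\ln(1/\rho)}+O\bigl(K\ln\ln(1/\varepsilon)\bigr),$$
with an absolute implied constant. For consistent problems, $3$ is replaced by $2$. By \eqref{split}, RTK's ratio of two row steps to one column step is the only fixed ratio that can achieve the optimal rate. The factors $N$ and $N^2$ in the bounds of \cite{dusun} disappear when the stages run one after another, and at most a further power of $L$ can be gained.
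\end{remark}

\subsection{Powers of $(\A^\top\A)^\dag$}

We say that an oblivious method \emph{samples independently} if its step types are fixed in advance and its indices are drawn independently with the RK probabilities. Its coefficients may depend on the indices. Let $\err_\alpha(N)$ be the best worst-case value of $\E\|\mb x-\mb B^\alpha\mb c\|_2^2$ on $\mathcal P$ for such methods with at most $N$ steps.

\begin{theorem}\label{thm:power}
Let $K\ge4$. If $\alpha$ is a positive integer, then
$$L^{-C_\alpha}\rho^{N/(2\alpha+1)}\le\err_\alpha(N)\le(2\alpha+1)\rho^{\lfloor N/(2\alpha+1)\rfloor}.$$
If $\alpha>0$ is not an integer and $L$ is large enough in terms of $\alpha$, then
$$\exp\bigl(-C_\alpha\sqrt{L\ln L}\bigr)\le\err_\alpha(N)\le C_\alpha K^2\exp\bigl(-\sqrt L/(CK)\bigr).$$
\end{theorem}
\begin{proof}
{\it Lower bounds.} On \eqref{hard} the indices are uniform. With probability at least $1-N^2/n\ge1/2$, no row and no column is repeated. We apply Theorem~\ref{thm:program} to the resulting programs, which have $M_2=M_2'=0$.

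If $\alpha$ is an integer, take $q=\alpha$ and $f=\lambda^\alpha$, so that $[f]_j=\binom\alpha j$. The matrices defining $\Delta_{\alpha+1,0}(f)$ and $\Delta_{\alpha,1}(f)$ have ones on the antidiagonal and zeros below it. Thus both quantities equal $1$. The bound follows from $\min\{M_1/(\alpha+1),M_1'/\alpha\}\le N/(2\alpha+1)$.

If $\alpha$ is not an integer, take $q=\lceil2L\rceil$ and $d=\lceil\sqrt{L/\ln L}\,\rceil$, so that $2d-2\le q$. Let $f$ be the Taylor polynomial of $\lambda^\alpha$ at $1$ of degree $q$. Since $|\binom\alpha j|\le C_\alpha$ for all $j$, we have $\eta\le C_\alpha L^{-2L}$. The Jacobi--Trudi and hook-content formulas for a rectangular partition \cite[Section I.3, Example 4]{macdonald} give
$$\Delta_{d,0}(f)=\left|\det\left(\binom\alpha{i+j}\right)_{i,j=0}^{d-1}\right|=\prod_{i=1}^{d-1}\prod_{j=1}^d\frac{|\alpha+j-i|}{i+j-1}\ge\left(\frac{\operatorname{dist}(\alpha,\mathbb Z)}{2d}\right)^{d^2}.$$
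As $\rho^{N/d}\ge e^{-2L/d}$, Theorem~\ref{thm:program} yields
$$\mathcal E+\eta^2\ge\exp(-C_\alpha d\ln L-2L/d)\ge\exp\bigl(-C_\alpha\sqrt{L\ln L}\bigr).$$
For large $L$, the term $\eta^2$ is less than half of the right side.

{\it Upper bounds.} Compute $\mb x^{(0)}$ by $k$ RK steps on $\A\mb x=\A\mb c$. Given $\mb x^{(j-1)}$, make $k$ steps on $\A^\top\mb z=\mb x^{(j-1)}$ and then $k$ steps on $\A\mb x=\mb z$ to obtain $\mb x^{(j)}$. All runs start from zero, and all targets have norm at most $1$. By Theorem~\ref{thm:rk},
$$\E\|\mb x^{(j)}-\mb B^j\mb P\mb c\|_2^2\le(2j+1)\rho^k.$$
This settles the integer case.

Otherwise let $q=\lfloor\sqrt{N/(15K)}\rfloor$ and $k=\lceil4Kq\rceil$, so that $(2q+1)k\le N$. Write the Taylor polynomial of degree $q$ as $\sum_jf_j\lambda^j$, and output $\sum_jf_j\mb x^{(j)}$. The nonzero eigenvalues of $\mb B$ lie in $[1/K,1]$, where the Taylor error is at most $C_\alpha K\rho^q$. Also $\sum_j|f_j|\le C_\alpha2^q$. The root mean square error is therefore at most
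$$C_\alpha\bigl(K\rho^q+2^q\sqrt{2q+1}\,e^{-2q}\bigr)\le C_\alpha K\rho^q,$$
which gives the stated bound.
\end{proof}

\begin{remark}
For fixed $K$ and noninteger $\alpha$, the number of steps that these methods need for accuracy $\varepsilon$ is thus $\ln^2(1/\varepsilon)$, up to a factor $O(\ln\ln(1/\varepsilon))$. For example, no oblivious method that samples independently computes $\mb B^{1/2}\mb c$ at an exponential rate uniformly on $\mathcal P$.
\end{remark}

\section{Examples}\label{sec:ex}

Three changes to the setting of Theorem~\ref{thm:three} each restore the exponent $N/2$.

{\it Equal singular values.} Suppose that all nonzero singular values are known to equal $1$, so that $\mb B=\mb P$. Run $k$ RK steps from zero on $\A^\top\mb z=\A^\top\mb b$, and then $k$ on $\A\mb x=\mb z-\A\mb c$. The targets are $\A\A^\dag\mb b$ and $\mb x_\star$. By Theorem~\ref{thm:rk}, the mean square error is at most $5\rho^k$ for every $\mb c$ with $\|\mb c\|_2\le1$. So the matrices on which the bounds of \cite{dusun} are attained need only two steps per iteration, while the family \eqref{hard}, with condition number below $\sqrt2$, needs three.

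{\it An arbitrary least squares solution.} Run only the first two stages of \eqref{stages}. Whenever a multiple of $\A_{:,j}$ is added to $\mb z$, add the same multiple of $\mb I_{:,j}$ to a vector $\mb x$ that starts at zero. This is randomized coordinate descent \cite{leventhal}, and it keeps $\mb z=\A\mb x$. The distance from $\mb x$ to the set of least squares solutions of \eqref{ene} is $\|\mb P(\mb x-\mb x_\star)\|_2\le\|\mb z-\A\mb x_\star\|_2$, whose mean square is at most $5\rho^k$. The third step is therefore the cost of selecting the solution of minimum norm.

{\it Counting reads instead of steps.} Update the three vectors in \eqref{stages} simultaneously, using the same random row for $\mb y$ and $\mb x$. The estimate \eqref{onestep} holds for each update, conditionally on the previous iterates. The three mean square errors then satisfy
$$e^{\mb y}_k\le\rho e^{\mb y}_{k-1},\qquad e^{\mb z}_k\le\rho e^{\mb z}_{k-1}+e^{\mb y}_{k-1},\qquad e^{\mb x}_k\le\rho e^{\mb x}_{k-1}+e^{\mb z}_{k-1}.$$
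This gives $e^{\mb x}_k=O(k^2\rho^k)$ after reading only $k$ rows and $k$ columns, although $3k$ steps are made. Hence no bound with exponent $N/3$ holds for algorithms that may compute freely with the rows they have read.

\section{Concluding remarks}\label{sec:end}

Among oblivious methods, RDK and RTK have the best mean square rates that can be guaranteed for the minimum norm solution in terms of $K$ alone. Their bounds can be improved by polynomial factors and no further. We have not determined the exact polynomial factor.

The hard problems for \eqref{ene} have dimension of order $N^3$ when $N\ge K$. Our results therefore do not exclude acceleration that exploits a small number of rows or columns. Theorems~\ref{thm:two} and~\ref{thm:three} allow indices to be reused in any pattern, whereas Theorem~\ref{thm:power} assumes independent sampling. We do not know whether systematic reuse can improve the rates for $\alpha\ne1$.

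\end{document}
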